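# Carrying Kinematic Coresets with Robots Barely Faster than Their Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many speed-limited robots are needed to physically carry a coreset of $n$ moving clients. The clients follow unknown paths at speed at most 1. At every moment, the distance from each client to its nearest robot must be at most $\varepsilon$ times the current optimal $k$-center radius, plus an arbitrarily small additive error. Our main result is that in $\mathbb R^d$, any speed $s>1$ is enough for a deterministic online team whose size is independent of $n$. For fixed $\varepsilon$, fixed $1<s<2$ and $k\ge2$, the optimal size of such a team is $2^{\Theta(kd)}$. At speed 1 and $k\ge3$, no size independent of $n$ suffices. Above an absolute constant speed, the optimal size drops to $2^k\,\Theta(1/\varepsilon)^d$. We also consider $k$-median and $k$-means, with motion that is independent of the team's random choices. For $k\ge2$ and large $n$, we show that $\Theta(2^k\log n)$ robots of sufficiently large constant speed are necessary and sufficient for a constant expected approximation at each time. The bounds concern the number of robots, not computation time.**

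## I. Introduction

Robots that provide communication or sensing to moving clients must remain close to them. Feldman, Gil, Knepper, Julian and Rus [1] proposed to maintain a small representative set of the clients, called a *kinematic coreset*, and to steer velocity-limited robots toward it. They analyze its size, accuracy and update time. However, one update can replace a representative by a distant one, so these guarantees do not pass to the robots. The benefit of a consistent coreset under a speed limit appears in [1] only in simulation.

In this paper we require the robots themselves to form the coreset at all times. One robot per client clearly suffices. It is not clear that any number independent of $n$ does. The clients may merge and split at arbitrarily many scales, and the optimal radius can fall to zero while a robot is still in transit. A robot of speed $1+\varepsilon$ that falls a distance $D$ behind may need time $D/\varepsilon$ to recover.

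### A. Previous Work

Static $k$-center coresets have size $O(k/\varepsilon^d)$ in fixed dimension [2]. Bounded-speed approximations are known for one center [3] and for two [4], [5]. For example, two centers of speed $1+8/\pi$ achieve ratio $8/\pi$ in the plane [4]. The closest earlier result is Durocher's [6]: for $k\ge3$, no finite speed lets $k$ centers guarantee a finite ratio. Later work therefore dropped the speed limit and kept only continuity [7]. We keep the speed limit and add robots.

Har-Peled [8] uses extra clusters when the trajectories are known polynomials of bounded degree. Temporal clustering [9], [10] limits the movement of centers but is offline. Coester, Huang and Mitzenmacher [11] give online algorithms for the total of clustering and movement costs. Our benchmark is instead the unconstrained optimum at every instant. Kovalev [12] constructs clustering maps that are $O(n)$-Lipschitz in the Hausdorff metric. That metric allows centers to merge in one place and split in another, which robots cannot do. We know of no earlier bound independent of $n$ on the size of a bounded-speed team for general $k$ and arbitrary motion.

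We borrow several ideas. Our fast team uses a hierarchy of nets on moving points, as in [13], and selects the highest ranked points, as in [14]. Sampling at logarithmically many resolutions appears in [1]. Our doubling lemma iterates the idea of the counterexample in [6].

### B. Our Contributions

*1) **Coresets at every speed above 1**:* We prove the following bounds on the smallest deterministic online team that carries a $(k,\varepsilon)$-coreset in $\mathbb R^d$ for all $n$. Here $0<\varepsilon\le1$, and the additive error is arbitrarily small.

| Robot speed | Team size | Proved in |
|---|---|---|
| $s=1$, with $k\ge3$ | unbounded | 5.1 |
| fixed $1<s<2$, with fixed $\varepsilon$ and $k\ge2$ | $2^{\Theta(kd)}$ | 4.1, 5.2 |
| $s\ge 2\cdot10^5$ | $2^k\,\Theta(1/\varepsilon)^d$ | 4.10, 5.4 |

*2) **Dimension-free tracking**:* In every geodesic metric space, $2^{k-1}$ robots approximate the $k$-center radius with a speed and a ratio that are absolute constants (Theorem 4.6). Neither depends on $k$, $n$ or the space. Fewer robots fail on the line.

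*3) **Sums of distances**:* A single randomized team of $O(2^k\log n)$ constant-speed robots approximates both $k$-median and $k$-means within a constant factor (Theorem 4.11). The guarantee holds in expectation at each time, for motion independent of the random choices. The size is optimal for $k\ge2$ and large $n$ (Theorem 5.5).

### C. Paper Roadmap

Section II defines the model. Section III describes three teams, and Section IV proves their guarantees. Section V proves the lower bounds.

## II. Problem Statement

Let $P$ be a set of $n$ labeled clients. Client $p$ has position $p(t)$ at time $t\ge0$ and moves at speed at most 1. The space is Euclidean $\mathbb R^d$ or, where stated, any geodesic metric space. Clients and robots may share positions. A set is *$\rho$-separated* if its pairwise distances are at least $\rho$. Define
$$r(P(t),C)=\max_{p\in P}\mathrm{Dist}(p(t),C),\qquad \mathrm{opt}(t)=\inf_{|C|\le k}r(P(t),C).$$
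The function $\mathrm{opt}$ is 1-Lipschitz.

A *team of speed $s$* is a finite collection of robots with $s$-Lipschitz trajectories. We write $S(t)$ for their positions. The team is *online* if its motion up to time $t$ depends only on the clients' motion up to time $t$. In particular, it chooses its initial positions after seeing $P(0)$.

Fix a resolution $\delta>0$. The team *carries a $(k,\varepsilon)$-coreset* if
$$r(P(t),S(t))\le\varepsilon\,\mathrm{opt}(t)+\delta\qquad\text{for all }t\ge0.\tag{1}$$
None of our team sizes or speeds depends on $\delta$.

Up to $\delta$, this is the covering condition in Eq. (3) of [1]. Let $S'$ consist of the robots within $\varepsilon\,\mathrm{opt}(t)+\delta$ of some client. By the triangle inequality, every set $C$ of $k$ centers satisfies
$$|r(S',C)-r(P(t),C)|\le\varepsilon\, r(P(t),C)+\delta .$$
Thus $S'$ can replace the clients in constrained problems such as connected $k$-center. The carrying team itself need not be connected.

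For $1\le z<\infty$ we also use
$$\mathrm{cost}_z(t,C)=\Big(\sum_{p\in P}\mathrm{Dist}(p(t),C)^z\Big)^{1/z},\qquad \mathrm{opt}_z(t)=\inf_{|C|\le k}\mathrm{cost}_z(t,C).$$
The cases $z=1$ and $z=2$ give the $k$-median cost and the square root of the $k$-means cost.

## III. Algorithms

### A. The Slow Team

A slow robot has to anticipate the clients. It does so with *ghosts*, simulated points that fly along guessed routes and rejoin a client when the guess fails. The robot is always at a convex combination of ghosts. So if all nearby clients converge to one point, the robot converges with them whatever it has guessed. Correct guesses will be needed only at a few scales, and finitely many guessing rules will cover all cases.

Fix $0<\varepsilon\le1/2$ and put
$$M=\lceil100e^{4/\varepsilon}\rceil,\qquad L=M^6,\qquad h_m=\delta M^{m-5}\quad(m\in\mathbb Z).$$
The *scales* are the integers $m\ge0$. To initialize the team, we simulate it on a fictitious past. In this past, all clients wait at one point until some negative time, and then move straight to $P(0)$ at speed at most 1.

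**Routes.** Let $Y$ be a maximal $(\varepsilon/2)$-separated subset of $\mathbb R^d$. By volume, a ball of radius $2L$ contains at most $b=\lfloor(1+8L/\varepsilon)^d\rfloor$ points of $Y$. We can therefore label $Y$ greedily with $b$ labels so that equally labeled points are more than $2L$ apart. The set $Y_m=h_mY$ inherits these labels.

A *route of scale $m$* is a sequence $y_0,\dots,y_\ell$ in $Y_m$, with $1\le\ell\le2M^5$, whose consecutive points are at most $(1+\varepsilon)h_m$ apart. Its *name* is its sequence of labels. At most one route of scale $m$ has a given name and starts within $Lh_m$ of a given point.

**Ghosts.** A point $y\in Y_m$ is *active* at a given time if one client is within $h_m$ of $y$ and another is at a distance in $[Mh_m,Lh_m]$ from $y$. A ghost can be *launched* on a route of scale $m$ at any time in $h_m\mathbb Z$ at which $y_0$ is active. It flies straight from vertex to vertex, taking time $h_m$ per step. It *stops* at the first vertex $y_i$ that is the last vertex or is not active on arrival. Before stopping it is *live*.

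On stopping, the ghost picks a client that was within $h_m$ of $y_{i-1}$ when the ghost left $y_{i-1}$. Its offset from that client has length at most $4h_m$. It then moves with the client while shrinking the offset at rate $\varepsilon$. When the offset reaches zero, the ghost has *landed*, and it stays on that client forever. Ghosts have speed at most $1+\varepsilon$.

**Tables.** Let $\pi(m,t)$ be the largest size of an $h_{m+12}$-separated set of clients at time $t$. For $t\in h_m\mathbb Z$ define
$$\mathrm{key}(m,t)=\big(m\bmod15,\ \ (t/h_m)\bmod(4M^5+1),\ \ \min\{k,\pi(m,t)\}\big).$$
A *table* maps each possible key to a name or to PASS. The team has one robot for every table.

> **Algorithm 1:** GLIDE$(f)$, the robot with table $f$
>
> **State:** A convex combination of ghosts, which is the robot's position, and one ghost called the *destination*. Initially both are a single client, regarded as a landed ghost.
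>
> At each time $t'\in h_0\mathbb Z$:
> 1. Consider each scale $m$ with $t'\in h_m\mathbb Z$. If $f(\mathrm{key}(m,t'))$ names a route of scale $m$ that starts at an active point within $Lh_m$ of the robot, then the ghost launched now on that route is a *candidate*.
> 2. Let $g$ be the candidate of largest scale, if there is one. *Adopt* $g$ as the destination, unless the current destination is live and has at least that scale.
> 3. On adoption, freeze the current coefficients and let $u(t)$ be the resulting moving point. Until the next adoption, be at $(1-\lambda(t))u(t)+\lambda(t)g(t)$, where
> $$\lambda(t)=\min\Big\{1,\ \int_{t'}^{t}\frac{\varepsilon\,d\sigma}{\|u(\sigma)-g(\sigma)\|}\Big\}.$$

Only finitely many scales have active points at any time, so step 2 is well defined. If $u(t')=g(t')$, the integral diverges and the robot simply follows $g$. The robot's *mixture* consists of its destination and all ghosts with positive coefficients.

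### B. The Fast Team

This team works in any geodesic space. Put $\Gamma=8000$ and $\alpha=10^5$, and take $\delta/(4\alpha)$ as the unit of both time and length. Assume $n>k$, since otherwise each client can have its own robot.

**Nets.** Fix a root client $o$. We maintain nested sets of clients $P=N_0\supseteq N_1\supseteq\cdots$, all containing $o$. At time 0, each $N_i$ with $i\ge1$ is a maximal $8\cdot2^i$-separated subset of $N_{i-1}$ that contains $o$. At every odd multiple of $2^i$, for $i\ge1$, we rebuild $N_i$ as a maximal $8\cdot2^i$-separated set subject to $N_{i+1}\subseteq N_i\subseteq N_{i-1}$.

**Slots.** The *weight* of a client at integer time $t$ is $a_t(p)=\sup\{2^i:p\in N_i\}$. It is infinite only for $o$. The $k-1$ heaviest clients other than $o$ are the *leaders*, with ties broken arbitrarily. They occupy slots $1,\dots,k-1$, and a client keeps its slot as long as it remains a leader. The team has one robot for each subset $w$ of the slots.

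> **Algorithm 2:** CHASE$(w)$
>
> 1. At integer time $t$, list $o$ followed by the holders of the slots in $w$, by nonincreasing weight.
> 2. A step from an entry $v$ to the next entry $v'$ is *legal* if $a_t(v')<a_t(v)$ and $\mathrm{dist}(v(t),v'(t))\le400a_t(v')$. Walk along the list from $o$ while the steps are legal. The position of the last client reached is the *target* $y_w(t)$.
> 3. Travel along a geodesic to the fixed point $y_w(t)$ at speed $12\Gamma$. Repeat from step 1 at the first integer time after $t$ by which the robot has arrived.

The robot starts at $y_w(0)$.

### C. The Sampled Team

> **Algorithm 3:** SAMPLE
>
> 1. Let $J=\lceil\log_2n\rceil$. For each rate $q=2^j$, $-J\le j\le J$, draw three samples of $P$. Each sample contains each client independently with probability $1-e^{-q}$. All samples are independent and are drawn once.
> 2. Run the fast team with parameter $k+1$ and resolution $\delta/n$ on $P$ and on every nonempty sample.

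## IV. Analysis

### A. The Slow Team

***Theorem 4.1:*** Let $k,d\ge1$, $0<\varepsilon\le1/2$ and $\delta>0$. There is a deterministic online team of $\exp(kd\,e^{O(1/\varepsilon)})$ robots of speed $1+2\varepsilon$ that carries a $(k,\varepsilon)$-coreset of any finite set of clients in $\mathbb R^d$.

For a given speed $s>1$, apply the theorem with $\min\{\varepsilon,(s-1)/2,1/2\}$ in place of $\varepsilon$.

There are $15(4M^5+1)k$ keys and at most $(b+1)^{2M^5+1}$ choices for each table entry, which gives the size. In Algorithm 1, the motion of the ghosts contributes at most $1+\varepsilon$ to the speed, and the change of $\lambda$ contributes at most $\varepsilon$. It remains to prove (1). We use throughout that the relative speed is at most $2.5$ for a ghost and a client, and at most $3$ for two ghosts.

***Lemma 4.2:*** A ghost of scale $m$ that has not landed is within $4h_m$ of a client. It is also within $2Lh_m$ of two clients that are at least $Mh_m/2$ apart.

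*Proof:* The first claim follows from the construction. The ghost left an active vertex at most $h_m+4h_m/\varepsilon\le5h_m/\varepsilon$ ago. The two clients that made this vertex active were within $Lh_m$ of it and at least $(M-1)h_m$ apart. The second claim follows because $M\ge100/\varepsilon$. ■

Now fix a time $t\ge0$ and a client $p$. We construct a table whose robot is close to $p$ at time $t$. Distances from $p$ refer to its position at the time under discussion. The *final distance* of a client $q$ is $\|q(t)-p(t)\|$.

Let $\tau_m=h_{m+5}=\delta M^m$, and let $m_0\ge0$ be the largest integer with $\tau_{m_0}\le\varepsilon\,\mathrm{opt}(t)+\delta$. A scale $m\ge m_0$ is *controlled* if $m\le m_0+4$ or some final distance lies in $[h_{m-2},h_{m+11}]$. A *controlled pair* $(m,t')$ consists of a controlled scale and a time $t'\in h_m\mathbb Z\cap[t-4\tau_m,t]$.

***Lemma 4.3:*** Distinct controlled pairs have distinct keys.

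*Proof:* Let $(m,t')$ be controlled and let the set $Q$ attain $\pi(m,t')$. At time $t$, the distances within $Q$ are at least $h_{m+12}-8\tau_m>4h_{m+11}$. This exceeds $2\,\mathrm{opt}(t)$, because $h_{m_0+6}>\varepsilon\,\mathrm{opt}(t)$. Hence $\pi(m,t')\le k$, and the third coordinate of the key equals $\pi(m,t')$.

Pairs of equal scale differ in the second coordinate. Pairs whose scales differ by between 1 and 14 differ in the first. So consider a controlled pair $(j,t'')$ with $j\le m-15$.

Since $m>m_0+4$, some client $q$ has final distance in $[h_{m-2},h_{m+11}]$. At most one member of $Q$ has final distance at most $2h_{m+11}$. Delete it if it exists, and add $p$ and $q$. The new set is larger than $Q$ and is $h_{m-2}$-separated at time $t$. At time $t''$ its distances are at least $h_{m-2}-8\tau_j\ge h_{j+12}$. Thus $\pi(j,t'')>\pi(m,t')$. ■

Let $t_m$ be the largest multiple of $h_{m+1}$ that is at most $t-\tau_m$. Then $\tau_m\le t-t_m<2\tau_m$. *Stage $m$* is the interval $[t_m,t_{m-1})$. Its endpoints are multiples of $h_m$, and its length is between $\tau_m/2$ and $2\tau_m$.

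For $t'\in h_m\mathbb Z$ in stage $m$, the *correct route* visits the points of $Y_m$ nearest to
$$p(t'),\ p(t'+h_m),\ \dots,\ p(t_{m-1}),$$
with ties broken by a fixed rule. Rounding moves each point by at most $\varepsilon h_m/2$, so this is a route. A live ghost on it is within $3h_m$ of $p$.

By Lemma 4.3, some table has the following entries at all controlled pairs $(m,t')$: the name of the correct route if $t'$ is in stage $m$, and PASS otherwise. We follow the robot with this table, assuming nothing about the entries it reads at other pairs.

***Lemma 4.4:*** Let $j\ge m_0$.

(a) If $j$ is controlled, there is no candidate of scale $j$ during $[t_{j-1},t]$. A ghost of scale $j$ adopted by time $t$ either stops before $t_j$ or is adopted in stage $j$. In both cases it stops by $t_{j-1}$ and lands by $t_{j-2}$.

(b) If $j$ is not controlled, then during $[t-2h_j,t]$ every ghost of scale $j$ within $2Lh_j$ of $p$ has landed.

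*Proof:* (a) During $[t-4\tau_j,t]$, the table passes at scale $j$ except in stage $j$. In that stage, the length of the name forces a stop by $t_{j-1}$. A ghost launched before $t-4\tau_j$ stops before $t-2\tau_j<t_j$. Landing takes time at most $4h_j/\varepsilon\le t_{j-2}-t_{j-1}$.

(b) Otherwise Lemma 4.2 gives two clients within $4Lh_j$ of $p$ that are at least $Mh_j/2$ apart. Distances between clients change by at most $4h_j$ before time $t$. So one of the two has final distance in $[h_j,h_{j+11}]$, and $j$ is controlled. ■

***Proposition 4.5:*** For every $m\ge m_0-1$, the mixture just before the decision at time $t_m$ satisfies at least one of the following.

(i) All its ghosts are within $h_{m+4}$ of $p$ at time $t$.

(ii) All its ghosts are within $h_{m+4}$ of $p$ at time $t_m$.

*Proof:* For large $m$, the clients have not yet separated at time $t_m$, so (ii) holds. Assume the statement for some $m\ge m_0$. We prove it for $m-1$, writing $h=h_m$ and $\tau=\tau_m$. Along the way we prove the following by induction over the decision times of the stage.

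> $(*)$ A ghost that belongs to the mixture at some time in stage $m$ stays within $12\tau$ of $p$ from then until time $t$. If its scale is at least $m+5$, it has already landed.

The inherited ghosts stay within $h_{m+4}+5\tau$ of $p$ on $[t_m,t]$, and Lemma 4.4 gives the second part of $(*)$ for them. As long as $(*)$ holds, the robot is within $12\tau$ of $p$ by convexity. A candidate of scale $j\ge m+5$ would then start within $2Lh_j$ of $p$, so by Lemma 4.4 there is none. To maintain $(*)$, it therefore suffices to show that each adopted ghost is launched within $7\tau$ of $p$.

**Case 1: $m>m_0$ and no final distance lies in $[h_{m+2},h_{m+11}]$.**

Consider a newly adopted ghost, of scale $j\le m+4$. Some client is within $h_j$ of its launch point, and hence within $h_j+Lh_j+12\tau\le2h_{m+10}$ of $p$. The final distance of this client is less than $h_{m+11}$, and therefore less than $h_{m+2}$. So the launch point is within $h_j+h_{m+2}+4\tau\le7\tau$ of $p$. This proves $(*)$.

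Now take a ghost in the mixture at the end of the stage, and consider it at time $t$. It is within $12\tau$ of $p$. If it has landed, it is on a client, whose final distance must be less than $h_{m+2}$.

Otherwise its scale $j$ is at most $m+4$. All the clients supplied by Lemma 4.2 have final distance less than $h_{m+11}$, and hence less than $h_{m+2}$. It follows that $Mh_j/2\le2h_{m+2}$. The ghost is therefore within $4h_j+h_{m+2}\le h_{m+3}$ of $p$. Thus (i) holds for $m-1$.

**Case 2: $m=m_0$, or some final distance lies in $[h_{m+2},h_{m+11}]$.**

Now the scales $m,\dots,m+4$ are all controlled. Lemma 4.4(a) and $(*)$ give three facts about the stage:

- No candidate has scale above $m$.
- No inherited ghost of scale at least $m$ is live.
- Every ghost of the mixture with scale at least $m+2$ has landed. By Lemma 4.2, every ghost of the mixture is thus within $4Mh$ of a client.

Call a time $t'\in h\mathbb Z$ of the stage *good* if the point of $Y_m$ nearest to $p(t')$ is active. This point is within $12\tau+h\le Lh$ of the robot. So the candidate of scale $m$ follows the correct route at good times, and there is no such candidate at other times.

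If $t'$ is good, then on $[t',t'+h)$ the destination is a live ghost on a correct route, and it blocks all smaller scales. It remains the destination through consecutive good times. It stops at the first time in $h\mathbb Z$ that is not good, or at the end of the stage.

If $t'$ is not good, the definition of an active point gives
$$\text{on }[t',t'+h],\text{ every client within }Lh/2\text{ of }p\text{ is within }2Mh\text{ of }p.\tag{2}$$
Consider a ghost of scale $j<m$ adopted during $[t',t'+h)$. It starts within $h_j$ of a client whose distance from $p$ is at most $h_j+Lh_j+12\tau\le Lh/2$. By (2), it starts within $3Mh$ of $p$. This completes the proof of $(*)$. By (2) and the third fact, the whole mixture is within $6Mh$ of $p$ just before the decision at $t'+h$.

Let $t^*=t'+h$ for the last time $t'$ that is not good, or $t^*=t_m$ if all are good. If $t^*=t_{m-1}$, we have just proved (ii) for $m-1$. Otherwise a ghost $g$ on a correct route is adopted at $t^*$ and remains the destination until $t_{m-1}$. If $\lambda$ reaches 1 by then, the mixture is $\{g\}$ and (ii) holds for $m-1$. So assume that
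$$\int_{t^*}^{t_{m-1}}\frac{d\sigma}{\|u(\sigma)-g(\sigma)\|}<\frac1\varepsilon.\tag{3}$$

Suppose first that $t^*>t_m$. At time $t^*+\sigma$ we have $\|u-g\|\le7Mh+3\sigma$. Then (3) gives
$$3(t_{m-1}-t^*)\le7Mh\,e^{3/\varepsilon}\le h_{m+2}.$$
At time $t_{m-1}$ the mixture is thus within $6Mh+h_{m+2}\le h_{m+3}$ of $p$, which is (ii) for $m-1$.

Finally, suppose that $t^*=t_m$, and let $2h_{m+4}\le\sigma\le\tau/2$. By the induction hypothesis, $\|u-g\|\le2h_{m+4}+3\sigma\le4\sigma$. This holds at time $t-\sigma$ under (i), and at time $t_m+\sigma$ under (ii). These times lie in the stage. The integral in (3) is therefore at least $\frac14\ln(M/4)>1/\varepsilon$, a contradiction. ■

*Proof of Theorem 4.1:* By Proposition 4.5, the chosen robot is within $6\tau_{m_0-1}$ of $p$ at time $t_{m_0-1}$. Less than $2\tau_{m_0-1}$ time remains, and their relative speed is at most 3. Their distance at time $t$ is at most $12\tau_{m_0-1}\le\tau_{m_0}\le\varepsilon\,\mathrm{opt}(t)+\delta$. Since $t$ and $p$ were arbitrary, (1) holds. ■

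### B. The Fast Team

***Theorem 4.6:*** Let $\alpha=10^5$, $k\ge1$ and $\delta>0$. In every geodesic metric space, a deterministic online team of $2^{k-1}$ robots of speed $\alpha$ maintains $r(P(t),S(t))\le\alpha\,\mathrm{opt}(t)+\delta$ at all times.

We use the units of Section III-B. Times in the next three lemmas are nonnegative integers.

***Lemma 4.7:*** The nets are well defined, and the following hold.

(a) For $i\ge1$, the set $N_i$ is always $4\cdot2^i$-separated.

(b) Every client is always within $24\cdot2^i$ of $N_i$.

(c) For all $p\ne o$ and all $t,t'$, we have $a_{t'}(p)\le2\max\{a_t(p),|t-t'|\}$.

*Proof:* Between rebuilds of $N_i$, distances change by at most $4\cdot2^i$. This gives (a). In particular, $N_{i+1}$ is $8\cdot2^i$-separated whenever $N_i$ is rebuilt, so the rebuild is possible.

For (b), use induction on $i$. When $N_i$ is built, each client is within $24\cdot2^{i-1}+8\cdot2^i=20\cdot2^i$ of it. Later motion adds at most $4\cdot2^i$.

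For (c), suppose $a_{t'}(p)=2^i>2a_t(p)$. Then $i\ge2$, and both $N_i$ and $N_{i-1}$ were rebuilt between the two times. These rebuilds occur at distinct multiples of $2^{i-1}$, so $|t-t'|\ge2^{i-1}$. ■

***Lemma 4.8:*** Let $\theta\ge\max\{1,|t-t'|,\mathrm{opt}(t)\}$. Suppose a client $p\ne o$ has weight above $2\theta$ at time $t$ or at time $t'$. Then it holds the same slot at both times, and its two weights differ by a factor of at most 2.

*Proof:* If a non-leader other than $o$ has weight $2^i>1$, then $|N_i|\ge k+1$. By Lemma 4.7(a), its weight is then at most half the current optimum. Between $t$ and $t'$ the optimum is at most $2\theta$, so such non-leaders have weight at most $\theta$ throughout. If $p$ were one of them at any time in this interval, Lemma 4.7(c) would bound both of its weights by $2\theta$. Hence $p$ keeps its slot. The factor 2 follows by applying Lemma 4.7(c) in both directions. ■

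***Lemma 4.9:*** Let $R=\max\{4,\mathrm{opt}(t)\}$, and let $x$ be a client with $a_t(x)>R$. There is a set $w$ of slots such that
$$\mathrm{dist}(y_w(t'),x(t))\le\Gamma\max\{R,t-t'\}\qquad\text{for all }t'\le t.$$

*Proof:* At time $t$, form a chain starting from $x_0=x$. If $a_t(x_j)=2^i<\infty$, let $x_{j+1}$ be a nearest member of $N_{i+3}$. Then
$$a_t(x_{j+1})\ge8a_t(x_j),\qquad \mathrm{dist}(x_j(t),x_{j+1}(t))\le192a_t(x_j).$$
The chain ends at $o$. Its other members have weight above $R$, so they are leaders. Let $w$ be the set of their slots.

Fix $t'\le t$ and put $\theta=\max\{R,t-t'\}$. Let $x_m$ be the first member with $a_t(x_m)>4\theta$. By Lemma 4.8, each $x_j\ne o$ with $j\ge m$ holds the same slot at time $t'$. The step from $x_{j+1}$ to $x_j$ is legal at $t'$: the weights still decrease strictly, and its length is at most $192a_t(x_j)+2\theta\le400a_{t'}(x_j)$.

For $j<m$, Lemma 4.8 shows that the holder at time $t'$ of the slot of $x_j$ has weight at most $2\max\{\theta,a_t(x_j)\}$. This is at most $8\theta$ and is less than $a_{t'}(x_m)$. The walk at time $t'$ therefore reaches $x_m$.

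Any further steps lead to clients whose weights are distinct powers of two, each at most $8\theta$. Their total length is at most $400\cdot16\theta$. Moreover, $x_m$ moves at most $\theta$ between $t'$ and $t$, and
$$\mathrm{dist}(x_m(t),x(t))\le192\cdot4\theta\cdot\tfrac87<900\theta.$$
These three bounds sum to less than $\Gamma\theta$. ■

*Proof of Theorem 4.6:* The speed is $12\Gamma\le\alpha$. Take $t,R,x,w$ as in Lemma 4.9. Let $0=\sigma_0<\sigma_1<\cdots$ be the times at which robot $w$ reads its target, and put $\theta_j=\max\{R,t-\sigma_j\}$.

We claim that if $\sigma_j\le t$, then trip $j$ has length at most $3\Gamma\theta_j$ and $\theta_{j+1}\ge\theta_j/2$. Trip 0 has length zero. For $j\ge1$, Lemma 4.9 and induction bound the length by $\Gamma(\theta_{j-1}+\theta_j)\le3\Gamma\theta_j$. In both cases $\sigma_{j+1}-\sigma_j\le1+\theta_j/4\le\theta_j/2$, which proves the claim.

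For the last $j$ with $\sigma_j\le t$ we have $\theta_{j+1}=R$, so $\theta_j\le2R$. Throughout $[t,t+1]$ the robot is therefore within $4\Gamma\theta_j\le8\Gamma R$ of $x(t)$.

By Lemma 4.7(b), at time $t$ every client is within $48R$ of some $x$ of weight above $R$. So at any real time $\sigma\in[t,t+1]$, its distance to the team is at most
$$8\Gamma R+48R+1\le\alpha R\le\alpha\,\mathrm{opt}(\sigma)+4\alpha.$$
The last term is $\delta$ in the original units. ■

***Corollary 4.10:*** In $\mathbb R^d$, a deterministic online team of at most $2^{k-1}(1+2\alpha/\varepsilon)^d$ robots of speed $2\alpha$ carries a $(k,\varepsilon)$-coreset, for any $0<\varepsilon\le1$.

*Proof:* Let $V$ be a maximal $(\varepsilon/\alpha)$-separated subset of the unit ball, so $|V|\le(1+2\alpha/\varepsilon)^d$. Replace each robot $x(t)$ of Theorem 4.6 by the robots $x(t)+(\alpha\,\mathrm{opt}(t)+\delta)v$ for $v\in V$. These satisfy (1). Their speed is at most $2\alpha$ because $\mathrm{opt}$ is 1-Lipschitz. ■

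### C. The Sampled Team

***Theorem 4.11:*** For $n\ge2$ clients in any geodesic space, Algorithm 3 uses $O(2^k\log n)$ robots of speed $\alpha$. If the motion is independent of the samples, then for every $t$ and every $1\le z<\infty$,
$$\mathbb E\,\mathrm{cost}_z(t,S(t))\le11(\alpha+2)\,\mathrm{opt}_z(t)+\delta.$$

*Proof:* There are at most $6J+4$ teams of $2^k$ robots. Fix $t$, a set $C$ of $k$ centers, and $\theta>0$. Call the clients farther than $\theta$ from $C$ *outliers*, and let $m$ be their number. We show that
$$\mathbb E\,\#\{p:\mathrm{Dist}(p(t),S(t))>(\alpha+2)\theta+\delta/n\}\le11m.\tag{4}$$

Partition the other clients by nearest center into clusters of sizes $n_1,\dots,n_k\ge0$. A sample is *good* if the number of clusters it meets, plus the number of outliers it contains, is at most $k+1$. Its $(k+1)$-center radius is then at most $\theta$. By Theorem 4.6, no client of a cluster met by a good sample is counted in (4). If $m=0$, then $P$ itself is good and (4) holds. Assume $m\ge1$.

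For a sample of rate $q$, let $X$ be the number of outliers it contains and $Z$ the number of clusters it misses. These variables are independent. Put
$$\mu(q)=\mathbb EZ=\sum_ie^{-qn_i},\qquad G(q)=\mu(q)/q,$$
and note that $G(2q)\le G(q)/2$. We have $\mathbb E[X(X-1)]\le(qm)^2$ and
$$\mathbb E\frac1{(Z+1)(Z+2)}=\int_0^1(1-x)\,\mathbb E[x^Z]\,dx\le\int_0^1(1-x)e^{-\mu(q)(1-x)}dx\le\frac1{\mu(q)^2}.$$
A bad sample has $X\ge Z+2$, and hence $X(X-1)\ge(Z+1)(Z+2)$. By Markov's inequality, this has probability at most $m^2/G(q)^2$.

Call a rate *bad* if any of its three samples is bad. Let $U_q$ be the total size of the clusters missed by all three. Since $xe^{-x}\le1/2$,
$$\mathbb EU_q=\sum_in_ie^{-3qn_i}\le\frac{\mu(2q)}{2q}=G(2q).$$
Consider the highest rate that is not bad, if there is one. It shows that the number of non-outliers counted in (4) is at most
$$U_{2^J}+n\,\mathbf 1[2^{-J}\text{ is bad}]+\sum_{q<2^J}U_q\,\mathbf 1[2q\text{ is bad}].$$
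The first term has expectation at most $ne^{-3n}\le m$. A bad sample contains at least two outliers, so the second has expectation at most $3n(m/n)^2/2\le1.5m$. By independence of the rates, the sum has expectation at most
$$\sum_q\min\{G(2q),\,3m^2/G(2q)\}\le4\sqrt3\,m.$$
Here we split the sum at $G(2q)=\sqrt3\,m$ and bound each part by a geometric series. Adding the $m$ outliers proves (4).

Multiplying (4) by $z\theta^{z-1}$ and integrating over $\theta$ gives
$$\mathbb E\sum_p\big(\mathrm{Dist}(p(t),S(t))-\delta/n\big)_+^z\le11(\alpha+2)^z\,\mathrm{cost}_z(t,C)^z.$$
Apply the inequalities of Jensen and Minkowski, and take the infimum over $C$. ■

## V. Lower Bounds

### A. Slow Robots

The next two theorems use only the following consequence of (1), which also follows from any finite approximation ratio:
$$\text{whenever the clients occupy at most }k\text{ points, each is within }\delta\text{ of a robot.}\tag{5}$$

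***Theorem 5.1:*** For $k\ge3$, a team of speed 1 that guarantees (5) for $n$ clients in $\mathbb R^d$ needs at least $n-1$ robots, even if it knows the motion in advance.

*Proof:* Place $n-1$ clients at the origin and one client a distance $3\delta n$ behind them on the first axis. Both groups move forward along the axis at speed 1. For $i=1,\dots,n-1$ in turn, front client $i$ stops, waits for the rear group, and joins it. At most three points are ever occupied.

Define the *lag* of a point at time $t$ to be $t$ minus its first coordinate. Mark the moment when client $i$ has lag $3\delta(n-i)$. These lags decrease by $3\delta$ from one mark to the next. The lag of a robot of speed 1 never decreases, so no robot can serve two marks. ■

***Theorem 5.2:*** Let $1\le s<2$. A deterministic online team of speed $s$ that guarantees (5) in $\mathbb R^d$ for $2^{d(k-1)}$ clients has at least $\exp\big((1-s^2/4)\,d(k-1)/2\big)$ robots.

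*Proof:* Fix $s<s'<2$. Put $\gamma=\sqrt{1-s'^2/4}$ and $\beta=e^{-\gamma^2d/2}$, and let $v$ be uniform in $V=\{\pm1/\sqrt d\}^d$. If $\|x-2v\|\le s'$, then $x\ne0$ and $\langle x/\|x\|,v\rangle\ge\gamma$. Hoeffding's inequality [15] bounds the probability that $\langle u,v\rangle\ge\gamma$ by $\beta$ for every unit vector $u$. Hence
$$\Pr[\|x-2v\|\le s']\le\beta\qquad\text{for every }x\in\mathbb R^d.\tag{6}$$

Choose lengths $\ell_1,\dots,\ell_{k-1}$, starting from the last, so that
$$(s'-s)\ell_i\ge\delta+2(s+1)\sum_{j>i}\ell_j.$$
All clients start at a point $x_1$. In round $i$, the clients still in play split equally and move from $x_i$ to the points $x_i+\ell_iv$, $v\in V$. The adversary then inspects the robots and picks $v$. That group continues to $x_{i+1}=x_i+2\ell_iv$. The other groups return to $x_i$ and remain there. The round takes time $2\ell_i$.

A robot *survives* round $i$ if it survived all earlier rounds and is within $s'\ell_i$ of $x_{i+1}$ when $v$ is picked. By (6), the adversary can ensure that at most a $\beta$ fraction of the previous survivors do so.

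After round $k-1$, the clients occupy $x_1,\dots,x_k$, so some robot is within $\delta$ of $x_k$. At the moment of choice in round $i$, its distance from $x_{i+1}$ was at most
$$\delta+2\sum_{j>i}\ell_j+s\Big(\ell_i+2\sum_{j>i}\ell_j\Big)\le s'\ell_i.$$
It therefore survived every round, and the team has at least $\beta^{-(k-1)}$ robots. Let $s'$ decrease to $s$. ■

### B. Robots of Any Speed

A *drill* is a motion of finite duration that starts and ends with all clients together, equipped with finitely many *marks* $(t_a,B_a)$. Each mark is a time and a ball, and distinct marks satisfy $\mathrm{dist}(B_a,B_b)>s|t_a-t_b|$. A robot of speed $s$ can visit at most one mark.

***Lemma 5.3:*** From a drill and an integer $j\ge0$, one can build a drill with $2^j$ times as many clients and marks. At each new mark, the ball and a subset of the clients form a translate of the situation at an original mark. The remaining clients occupy at most $j$ points.

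*Proof:* Suppose the drill lasts time $T$ and its balls lie within $\rho$ of its starting point. Two copies of its clients first separate to a distance greater than $2sT+2\rho$. Each copy performs the drill in turn while the other waits at a single point. Then they reunite. Marks of different copies are at most $2T$ apart in time and more than $2sT$ apart in space, so this is a drill. Repeat the construction $j$ times. ■

***Theorem 5.4:*** At any finite speed, and even with the motion known in advance, guaranteeing (5) for all $n$ on the line requires $2^{k-1}$ robots. Carrying a $(k,\varepsilon)$-coreset for all $n$ in $\mathbb R^d$ requires at least $2^{k-1}(3\varepsilon)^{-d}$ robots.

*Proof:* For the first claim, apply Lemma 5.3 with $j=k-1$ to one stationary client, marked by a ball of radius $\delta$. By (5), every mark is visited.

For the second, let $D>2\delta/\varepsilon$. The clients spread out to a maximal $3\varepsilon D$-separated subset of a ball of radius $D$, and then return. By volume, this subset has at least $(3\varepsilon)^{-d}$ points. At the moment of full spread, mark the disjoint balls of radius $\varepsilon D+\delta$ around them. Apply Lemma 5.3 with $j=k-1$. At every resulting mark we have $\mathrm{opt}\le D$, so (1) forces a visit. ■

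***Theorem 5.5:*** Let $k\ge2$, $s,\beta\ge1$ and $1\le z<\infty$, and put $W=\lceil2(80\beta s)^z\rceil$. Suppose a possibly randomized team of speed $s$ guarantees
$$\mathbb E\,\mathrm{cost}_z(t,S(t))\le\beta\,\mathrm{opt}_z(t)+\delta$$
for every $t$ and every fixed motion of at most $n$ clients on the line. Then it has at least $2^{k-3}\lfloor\log_W(n/2^{k-2})\rfloor$ robots, even if it knows the motion in advance. For fixed $s,\beta,z$ and $n\ge\max\{4^k,W^2\}$, this is $\Omega(2^k\log n)$.

*Proof:* Scale space and time so that $\delta=1/4$. Put $D=5s$ and $m=\lfloor\log_W(n/2^{k-2})\rfloor$, and assume $m\ge1$. For $1\le j\le m$, group $j$ has $W^{m-j}$ clients and moves from 0 to $D^j$. Let $t_1$ be a time when all groups are in place. Group $j$ returns to 0 between $t_j$ and $t_{j+1}=t_j+D^j$.

At time $t_j$, mark the ball $B_j$ of radius $D^j/4$ around $D^j$. For $i<j$ we have $\mathrm{dist}(B_i,B_j)\ge D^j/2$ and $t_j-t_i<2D^{j-1}$. So this is a drill, with fewer than $W^m$ clients.

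Let $F_j=W^{(m-j)/z}D^j\ge5$. At time $t_j$, centers at 0 and $D^j$ have cost at most
$$\Big(\sum_{i>j}W^{m-i}D^{iz}\Big)^{1/z}\le(2D^z/W)^{1/z}F_j\le\frac{F_j}{16\beta}.$$
Apply Lemma 5.3 with $k-2$ doublings. This uses at most $n$ clients. At each copy of mark $j$ we have $\mathrm{opt}_z\le F_j/(16\beta)$, so the team's expected cost is at most $F_j/8$. If no robot is in the marked ball, the cost is at least $F_j/4$. Each of the $2^{k-2}m$ marks is thus visited with probability at least $1/2$. Since a robot visits at most one mark, the team has at least $2^{k-3}m$ robots. ■

## VI. Conclusion

In $\mathbb R^d$, any speed advantage over the clients lets a team of size independent of $n$ carry a $k$-center coreset online, up to an arbitrarily small additive error. Exponential dependence on $k$ is unavoidable at every finite speed. For fixed small $\varepsilon$ and $k\ge2$, the logarithm of the optimal deterministic team size is $\Theta(kd)$ at each fixed speed strictly between 1 and 2, and $\Theta(k+d)$ at large speeds.

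Our constants are far too large for direct use, and we have not addressed update time. Three questions remain open: the speed at which the transition between the two regimes occurs, the true dependence of the team size on $s-1$, and whether Theorem 4.11 has a deterministic counterpart.

## References

[1] D. Feldman, S. Gil, R. A. Knepper, B. Julian, and D. Rus. K-robots clustering of moving sensors using coresets. In *Proc. IEEE ICRA*, 2013.

[2] P. K. Agarwal and C. M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica*, 33, 2002.

[3] S. Bereg, B. Bhattacharya, D. Kirkpatrick, and M. Segal. Competitive algorithms for maintaining a mobile center. *Mobile Networks and Applications*, 11, 2006.

[4] S. Durocher and D. Kirkpatrick. Bounded-velocity approximation of mobile Euclidean 2-centres. *Int. Journal of Computational Geometry & Applications*, 18, 2008.

[5] M. de Berg, M. Roeloffzen, and B. Speckmann. Kinetic 2-centers in the black-box model. In *Proc. Symposium on Computational Geometry*, 2013.

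[6] S. Durocher. *Geometric Facility Location under Continuous Motion*. PhD thesis, University of British Columbia, 2006.

[7] I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek, and J. Wulms. Topological stability of kinetic $k$-centers. arXiv:1810.00794, 2018.

[8] S. Har-Peled. Clustering motion. *Discrete & Computational Geometry*, 31, 2004.

[9] T. K. Dey, A. Rossi, and A. Sidiropoulos. Temporal clustering. arXiv:1704.05964, 2017.

[10] S. Deng, J. Li, and Y. Rabani. Approximation algorithms for clustering with dynamic points. arXiv:2006.14403, 2020.

[11] C. Coester, Y. Huang, and M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.

[12] L. V. Kovalev. Lipschitz clustering in normed spaces and barycentric spaces. arXiv:2610.31555, 2026.

[13] J. Gao, L. J. Guibas, and A. Nguyen. Deformable spanners and applications. *Computational Geometry*, 35, 2006.

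[14] J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, and R. Jayaram. Fully dynamic consistent $k$-center clustering. arXiv:2307.13747, 2023.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
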